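# Do More Walk-ins Call for Fewer Appointments?

Claude

*Autonomous unpublished manuscript*

A clinic that expects more walk-ins would normally book fewer appointments. We show that this can be the wrong response, and we determine how wrong it can be. We study a single provider with one-slot service times, arbitrarily correlated walk-ins, and a common show-up probability for booked patients. A stochastic increase in walk-ins can double the optimal number of appointments (the smallest one, in case of ties), but can never more than double it. For a suitably small idle cost, doubling can result from raising all Poisson walk-in rates by the same arbitrarily small percentage. When there are no no-shows, we characterize, for any fixed cost rates, all pairs of schedules that can be uniquely optimal before and after an increase. The only restriction is that every slot lies in a time window in which the number of appointments does not rise. Almost all pairs of long 0–1 schedules satisfy it. With slot-dependent show-up probabilities, no finite factor holds.

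*Key words:* appointment scheduling, walk-ins, comparative statics, no-shows

## 1. Introduction

A provider who accepts walk-ins must decide how much of the session to book and how much to leave open. Walk-in demand changes with the season and the neighborhood, so this decision has to be revisited. The direction of the revision seems obvious. Walk-ins and booked patients compete for the same time, and more of one should call for fewer of the other.

Wang, Liu and Wan (2020) developed a slot-based model of such a session and showed that walk-ins upset familiar scheduling rules. Optimal schedules contain empty slots, or *holes*. The number of holes need not match the number of peaks in walk-in demand, and more no-shows need not move appointments earlier. These findings suggest a more basic question. Does the optimal number of appointments at least fall when walk-ins increase? If it does not, what restricts the response of the optimal schedule?

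Our contributions are as follows. All but the last assume a common show-up probability.

1. **A universal bound.** When walk-ins increase, every slot lies in a window in which the new optimal schedule books no more patients than the old one, provided ties favor fewer appointments. Hence at most two appointments are added for each one removed, and the total at most doubles (Theorem 1 and Corollary 1).

2. **An exact converse.** Without no-shows, this window condition is the only restriction on 0–1 schedules. Every pair that satisfies it arises from walk-ins that are independent across slots, whatever the cost rates (Theorem 2).

3. **Natural walk-in patterns do not restore monotonicity.** For a suitable idle cost, scaling up a Poisson profile can double the number of appointments (Theorem 3). For a suitable idle cost and without no-shows, an increase in i.i.d. walk-ins can remove a quarter of the holes (Theorem 4). Only for extra walk-ins in the first or last slot is the intuitive direction guaranteed (Proposition 3).

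4. **The limit of the bound.** It fails when show-up probabilities depend on the slot (Proposition 4).

Section 2 reviews the literature, and Section 3 presents the model. Section 4 gives the bound and its converse. Section 5 treats structured walk-in patterns, Section 6 treats time-dependent no-shows, and Section 7 concludes. All proofs are in the Appendix.

## 2. Literature Review

Our work draws on two streams of literature. The first is slot-based appointment scheduling. Robinson and Chen (2010) prove that, without walk-ins, an optimal schedule has no holes before its last appointment. Wang et al. (2020) show that this fails with walk-ins. We use their cost structure and priority rule, and we cite the numbering of their working paper. That version fixes the number of appointments. We make it a decision, as do LaGanga and Lawrence (2012) and Zacharias and Yunes (2020). Dobson et al. (2011) study how many slots to reserve for urgent patients at the level of daily capacity.

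The main structural tool in this stream is multimodularity (Hajek 1985, Altman et al. 2000). It was established for appointment costs by Kaandorp and Koole (2007) and Zeng et al. (2010). Zacharias and Yunes (2020) prove it for a general model with walk-ins, as does the journal version of Wang et al. (2020) for their model. These results certify and compute the optimal schedule for a given walk-in process. We compare the optimal schedules of two processes, and we know of no earlier bound or characterization for this comparison.

The second stream is comparative statics. Topkis (1978) obtains monotone solutions from lattice structure, which we use in Proposition 3. Granot and Veinott (1985) and Chen and Li (2021) give monotonicity results for substitutes under network or M♮-convex structure. Our example resembles the paradox of Braess (1968); see Cominetti et al. (2023) for related failures of monotonicity in congestion games. Harks and von Falkenhausen (2013) bound the size of a paradox in multimarket competition, an aim similar to ours.

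Two ideas in our proofs have well-known ancestors. The factor two comes from the interval-covering argument behind the one-dimensional Hardy–Littlewood maximal inequality. The resulting two-for-one inequality recalls the 2-extendible systems of Mestre (2006).

## 3. Basic Model

A session has $T$ slots, and each patient needs one slot of service. A *schedule* $\mathbf x\in\mathbb Z_+^T$ books $x_t$ patients in slot $t$. Booked patients show up independently with probability $p\in(0,1]$, and $\boldsymbol\alpha(\mathbf x)$ is the vector of show-ups. The walk-in vector $\boldsymbol\beta\in\mathbb Z_+^T$ is independent of the show-ups and has finite second moments. Its coordinates may be dependent.

A *window* is an interval $I=[s,u]$ of slots in $[1,T]$. For a vector $\mathbf a$, write $a(I)=a[s,u]=a_s+\dots+a_u$ and $|\mathbf a|=a[1,T]$. Empty sums are zero, $a_t=0$ for $t>T$, and $\mathbf e_t$ is the $t$th unit vector. Under arrivals $\mathbf a$, the number of patients waiting at the end of slot $t$ is

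$$y_t(\mathbf a)=\big(y_{t-1}(\mathbf a)+a_t-1\big)^+,\qquad y_0=0 .$$

Booked patients have priority. Their queue is therefore $y_t(\boldsymbol\alpha)$, and the total queue is $y_t(\boldsymbol\alpha+\boldsymbol\beta)$.

A slot of waiting costs $1$ for a booked patient and $C_W\in(0,1]$ for a walk-in. A slot of idle time costs $C_I>0$, and a slot of overtime costs $C_O>0$. Overtime equals $y_T(\boldsymbol\alpha+\boldsymbol\beta)$, and idle time equals $T$ plus overtime minus the number of patients served. Put

$$C_D=C_I+C_O,\qquad w_t=C_W+C_D\mathbf 1\{t=T\},\qquad J(\mathbf a)=\sum_{t\ge1}w_t\,y_t(\mathbf a).$$

Up to the constant $C_I(T-\mathbb E|\boldsymbol\beta|)$, the expected total cost is

$$\Phi(\mathbf x)=\mathbb E\Big[(1-C_W)\sum_{t\ge1}y_t(\boldsymbol\alpha(\mathbf x))+J(\boldsymbol\alpha(\mathbf x)+\boldsymbol\beta)\Big]-pC_I|\mathbf x| .$$

We minimize $\Phi$ over $\mathbb Z_+^T$. A minimizer exists because $\Phi(\mathbf x)\ge pC_O|\mathbf x|-C_DT$. Let $N$ be the smallest number of appointments in an optimal schedule.

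**Definition 1 (Heavier Environment).** The environment $(\boldsymbol\beta',p')$ is *heavier* than $(\boldsymbol\beta,p)$ if $p'\ge p$ and the walk-in vectors can be coupled so that $\boldsymbol\beta'\ge\boldsymbol\beta$ almost surely.

Primes refer to the heavier environment. The session length and the cost rates are the same in both. The next result is the counterpart of Corollary 1 of Wang et al. (2020) when the number of appointments is free.

**Proposition 1.** *If $p=1$, every optimal schedule lies in $\{0,1\}^T$.*

**Example 1.** Let $T=3$, $p=C_W=1$ and $C_I=C_O=1/2$. Each slot independently receives one walk-in or none. Table 1 shows what happens when the walk-in probability in slot 2 rises from $0.1$ to $0.2$.

**Table 1. The cost $\Phi$ of each schedule in Example 1.**

| Walk-in probabilities | 000 | 100 | 010 | 001 | 110 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
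| (0.2, 0.1, 0.2) | 0 | −0.272 | **−0.360** | −0.100 | −0.344 | −0.336 | −0.280 | 0.080 |
| (0.2, 0.2, 0.2) | 0 | −0.244 | −0.220 | −0.100 | −0.168 | **−0.272** | 0.040 | 0.420 |

The optimal number of appointments rises from one to two. The extra walk-ins make it worthwhile to open slot 2. Once it is open, it absorbs backlog from slot 1 and shields slot 3, so both of those slots can be booked.

## 4. The Response of the Optimal Schedule

### 4.1. Marginal Costs

The provider is *busy* in slot $v$ if $y_{v-1}(\mathbf a)+a_v\ge1$. Let $\chi_{t,u}(\mathbf a)$ indicate that the provider is busy in all of the slots $t,\dots,u$. By induction on $u\ge t$,

$$y_u(\mathbf a+\mathbf e_t)-y_u(\mathbf a)=\chi_{t,u}(\mathbf a).$$

It follows that

$$\Phi(\mathbf x+\mathbf e_t)-\Phi(\mathbf x)=p\,\big(m_t(\mathbf x)-C_I\big),\tag{1}$$

where

$$m_t(\mathbf x)=\sum_{u\ge t}\mathbb E\big[(1-C_W)\chi_{t,u}(\boldsymbol\alpha(\mathbf x))+w_u\,\chi_{t,u}(\boldsymbol\alpha(\mathbf x)+\boldsymbol\beta)\big].$$

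Two schedules need not be comparable slot by slot for their marginal costs to be ordered.

**Proposition 2.** *If $x(I)\le z(I)$ for every window $I$ containing $t$, then $m_t(\mathbf x)\le m'_t(\mathbf z)$ for every heavier environment.*

In particular, $m_t$ is nondecreasing in the schedule.

### 4.2. The Window Condition and the Factor Two

**Definition 2 (Window Condition).** A pair $(\mathbf x,\mathbf x')$ satisfies the *window condition* if every slot belongs to some window $I$ with $x'(I)\le x(I)$.

**Theorem 1.** *Let $\mathbf x$ be an optimal schedule. Let $\mathbf x'$ have the fewest appointments among the optimal schedules of a heavier environment. Then $(\mathbf x,\mathbf x')$ satisfies the window condition.*

The condition does not prevent the total from rising, because the windows may overlap. In Example 1, the windows $[1,2]$ and $[2,3]$ both use the appointment removed from slot 2. On a line, however, no removed appointment needs to be used more than twice.

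**Corollary 1.** *In the setting of Theorem 1,*

$$\sum_t(x'_t-x_t)^+\le2\sum_t(x_t-x'_t)^+ .\tag{2}$$

*Consequently $N'\le2N$. If $p=p'=1$, then*

$$N'-N\le\min\{N,\;T-N'\}\le T/3,\tag{3}$$

*so the number of holes at most halves.*

A manager may refuse to book more patients when walk-ins increase. To measure the loss, call $\Phi'(\mathbf 0)-\Phi'(\mathbf z)$ the *saving* of schedule $\mathbf z$.

**Corollary 2.** *In the heavier environment, some schedule with at most $N$ appointments attains at least half of the maximum saving.*

Theorem 3 below shows that one half is best possible.

### 4.3. An Exact Characterization

Our main result is that, without no-shows, Theorem 1 describes everything that can happen.

**Theorem 2.** *Let $p=p'=1$, and fix any cost rates $C_W\in(0,1]$, $C_I>0$ and $C_O>0$. For $\mathbf x,\mathbf x'\in\{0,1\}^T$, the following are equivalent.*

1. *The pair $(\mathbf x,\mathbf x')$ satisfies the window condition.*
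2. *There are walk-in vectors $\boldsymbol\beta\le\boldsymbol\beta'$ whose unique optimal schedules are $\mathbf x$ and $\mathbf x'$, respectively.*
3. *Statement 2 holds with $\boldsymbol\beta$ and $\boldsymbol\beta'$ bounded, each having independent coordinates.*

The construction uses two kinds of rare events. Very large groups of walk-ins act as a price on appointments that varies over the session. A smaller group, combined with the right prices, fixes the number of appointments in a chosen window. The window condition is what allows these windows to support both schedules.

**Corollary 3.** *Let $p=p'=1$ and fix the cost rates. Integers $N,N'\in[0,T]$ occur as the optimal numbers of appointments for some $\boldsymbol\beta\le\boldsymbol\beta'$ if and only if $N'-N\le\min\{N,T-N'\}$.*

For example, more walk-ins can turn $010\,010\cdots010$ into $101\,101\cdots101$, which gives equality throughout (2) and (3).

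The window condition fails exactly when the path $u\mapsto x'[1,u]-x[1,u]$ has a step after which it stays strictly above all its earlier values. Random walks rarely have such *points of increase* (Peres 1996).

**Corollary 4.** *The statements of Theorem 2 hold for a proportion $1-O(1/\log T)$ of all pairs in $\{0,1\}^T\times\{0,1\}^T$.*

## 5. Structured Walk-in Patterns

Theorem 2 allows arbitrary slot distributions and lets the daily profile change shape. Neither freedom is needed for the number of appointments to double.

**Theorem 3.** *Fix $p=p'\in(0,1]$, $C_W\in(0,1]$, $C_O>0$ and an integer $n\ge1$, and let $T=7n$. There exist $C_I>0$, rates $\lambda_1,\dots,\lambda_T$, and a factor $c>1$ arbitrarily close to $1$, with the following properties under independent Poisson walk-ins.*

1. *With rates $\lambda_t$, the unique optimal schedule has $n$ appointments.*
2. *With rates $c\lambda_t$, the unique optimal schedule has $2n$ appointments.*

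*The instance can be chosen so that, with rates $c\lambda_t$, the best saving from at most $n$ appointments is arbitrarily close to half of the maximum saving.*

The reversal also occurs when walk-ins have no daily profile at all.

**Theorem 4.** *Fix $p=p'=1$, $C_W\in(0,1]$, $C_O>0$ and an integer $k\ge1$. There exist $T$, $C_I>0$ and bounded walk-in vectors $\boldsymbol\beta\le\boldsymbol\beta'$, each with i.i.d. coordinates, such that every optimal schedule has $4k$ holes under $\boldsymbol\beta$ and $3k$ holes under $\boldsymbol\beta'$.*

Finally, we identify the slots in which extra walk-ins always have the expected effect.

**Proposition 3.** *If $p=p'$ and $\boldsymbol\beta'-\boldsymbol\beta\ge\mathbf 0$ vanishes outside slots $1$ and $T$, then $N'\le N$. For $p=p'=1$, any cost rates and any slot $1<t<T$, there is an instance in which only $\beta_t$ increases and $N'>N$.*

## 6. Extension: Time-Dependent No-shows

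Wang et al. (2020) also allow the show-up probability to depend on the slot. Under that assumption, no factor can replace the two in Corollary 1.

**Proposition 4.** *Let $T=2$, $C_W=1$, $C_I=10$ and $C_O=15$. Suppose patients show up with probability $q>0$ in slot 1 and with probability $1$ in slot 2. Let $\beta_1,\beta_2$ be independent Bernoulli$(1/2)$ variables. With walk-ins $(\beta_1,0)$ we have $N=1$. With walk-ins $(\beta_1,\beta_2)$ we have $N'\to\infty$ as $q\to0$.*

## 7. Conclusion

More walk-ins do not always call for fewer appointments. With a common show-up probability, the optimal number can double but cannot grow further. Without no-shows, the window condition describes every possible change between uniquely optimal schedules. A procedure that adapts a template to higher demand only by closing appointment slots can therefore miss the optimum.

Our constructions are worst cases built from rare events, and they do not show how often the reversal occurs in clinics. Two questions remain open. One is whether $N$ is nonincreasing in the rate of a constant-rate Poisson process, a case that neither Theorem 3 nor Theorem 4 covers. The other is which pairs of schedules can occur for a fixed $p<1$.

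## Appendix. Proofs of the Results

### A.1. Proof of Proposition 1

If $x_t\ge2$ and $t<T$, move one appointment to slot $t+1$. Both queues fall by one at the end of slot $t$ and are unchanged at all other times, so $\Phi$ falls by $1$. If $x_T\ge2$, delete one appointment from slot $T$. Both queues fall by one at the end of slot $T$ and never rise, so $\Phi$ falls by at least $1+C_D-C_I>0$. Q.E.D.

### A.2. Proof of Proposition 2

Unrolling the queue recursion gives

$$y_{t-1}(\mathbf a)=\max_{1\le s\le t}\{a[s,t-1]-(t-s)\}.$$

If the provider is busy in slots $t,\dots,v-1$, then the provider is busy in slot $v$ exactly when $y_{t-1}(\mathbf a)+a[t,v]\ge v-t+1$. Hence $\chi_{t,u}(\mathbf a)=1$ if and only if

$$\text{for every }v\in[t,u]\text{ there is }s\le t\text{ with }a[s,v]\ge v-s+1 .$$

Since $a[s,v]=a[s,T]$ for $v>T$, the indicator $\chi_{t,u}$ is a nondecreasing function of the sums $a(I)$ over windows $I\ni t$. It therefore suffices to couple the show-ups so that these sums are ordered.

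Let $c=\max_{s\le t}\{x[s,t-1]-z[s,t-1]\}$. The hypothesis gives $c+x[t,u]\le z[t,u]$ for all $u\ge t$. Label the patients of each schedule in time order by consecutive integers. Choose the labels so that those from slot $t$ onward start at $c+1$ for $\mathbf x$ and at $1$ for $\mathbf z$. In a window $[s,u]\ni t$, the labels are the integers in

$$\big(c-x[s,t-1],\;c+x[t,u]\big]\qquad\text{and}\qquad\big(-z[s,t-1],\;z[t,u]\big],$$

respectively. The first set is contained in the second.

Take i.i.d. uniform variables $(U_i)_{i\in\mathbb Z}$ on $[0,1]$, independent of a coupling with $\boldsymbol\beta\le\boldsymbol\beta'$. Patient $i$ shows up under $\mathbf x$ if $U_i\le p$, and under $\mathbf z$ if $U_i\le p'$. All sums over windows containing $t$ are then ordered, both with and without walk-ins. Q.E.D.

### A.3. Proof of Theorem 1

Suppose that $x'(I)\ge x(I)+1$ for every window $I$ containing some slot $t$. Then $\mathbf z=\mathbf x'-\mathbf e_t$ is a schedule, and $z(I)\ge x(I)$ for all these windows. Optimality of $\mathbf x$ and (1) give $m_t(\mathbf x)\ge C_I$. By Proposition 2, $m'_t(\mathbf z)\ge C_I$, so $\Phi'(\mathbf z)\le\Phi'(\mathbf x')$. Thus $\mathbf z$ is optimal and has fewer appointments than $\mathbf x'$, a contradiction. Q.E.D.

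### A.4. Proof of Corollaries 1 and 2

Cover $[1,T]$ by an inclusion-minimal family of windows with $x'(I)\le x(I)$. No slot lies in three of them, because among three intervals with a common point, one is contained in the union of the other two. On each window of the family,

$$\sum_{t\in I}(x'_t-x_t)^+\le\sum_{t\in I}(x_t-x'_t)^+ .$$

Summing over the family proves (2).

Now choose $\mathbf x$ with $|\mathbf x|=N$, and let $R=\sum_t(x_t-x'_t)^+$. By (2), $N'-N\le R\le N$. If $p=p'=1$, both schedules are 0–1 and every slot counted by $R$ is a hole of $\mathbf x'$, so $R\le T-N'$. This proves the first inequality in (3). For the second, if $N'\ge N$ then $\min\{N,T-N'\}\le T/2$, and the first inequality gives

$$3(N'-N)\le N+(N'-N)+(T-N')=T .$$

The bound $T/3$ in (3) is to be read in this sense, as a bound on $N'-N$; the middle term itself may be as large as $T/2$ when $N'=N$.

For Corollary 2, use $N'\le2N$ to write $\mathbf x'=\mathbf z+\tilde{\mathbf z}$ with $|\mathbf z|,|\tilde{\mathbf z}|\le N$. Marginal costs are nondecreasing, so $\Phi'(\mathbf x')-\Phi'(\mathbf z)\ge\Phi'(\tilde{\mathbf z})-\Phi'(\mathbf 0)$. The savings of $\mathbf z$ and $\tilde{\mathbf z}$ therefore sum to at least the saving of $\mathbf x'$. Q.E.D.

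### A.5. Proof of Theorem 2

Statement 3 implies statement 2, which implies statement 1 by Theorem 1. We show that 1 implies 3. By Proposition 1, only schedules $\mathbf z\in\{0,1\}^T$ matter.

Let $h[s,v]=v-s+1-z[s,v]$ be the number of holes of $\mathbf z$ in $[s,v]$, where slots after $T$ count as holes. If the only walk-ins are a group of $k$ in slot $s$, the queueing cost is

$$G_{s,k}(\mathbf z)=J(\mathbf z+k\mathbf e_s)=\sum_{v\ge s}w_v\,\big(k-h[s,v]\big)^+ .$$

**Step 1: Realizing an objective.** Consider a function

$$\Psi(\mathbf z)=\sum_{s,k}q_{s,k}G_{s,k}(\mathbf z)-\sum_tr_tz_t+\text{constant},\tag{4}$$

with finitely many weights $q_{s,k}\ge0$ for $k\ge1$, and with prices $r_1\ge\dots\ge r_T$. For small $\varepsilon>0$, set

$$M=\lceil\varepsilon^{-2}\rceil,\qquad\sigma_1=C_I-\varepsilon r_1,\qquad\sigma_s=\varepsilon(r_{s-1}-r_s)\quad(s\ge2).$$

Independently across slots, let $\beta_s=k$ with probability $\varepsilon q_{s,k}$. Let $\beta_s=M$ (a *surge*) with probability $\sigma_s/(C_WM)$, and let $\beta_s=0$ otherwise. We claim that

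$$\Phi(\mathbf z)-\Phi(\mathbf 0)=\varepsilon\big(\Psi(\mathbf z)-\Psi(\mathbf 0)\big)+O(\varepsilon^2).\tag{5}$$

The left side equals $\mathbb E\Delta-C_I|\mathbf z|$, where $\Delta=J(\mathbf z+\boldsymbol\beta)-J(\boldsymbol\beta)$. We always have $\Delta=O(M)$. We split $\mathbb E\Delta$ into four cases.

- *No surge.* Here $\Delta=O(1)$, and $\Delta=0$ if there are no walk-ins. Two or more groups arrive with probability $O(\varepsilon^2)$. The contribution is $\varepsilon\sum q_{s,k}(G_{s,k}(\mathbf z)-G_{s,k}(\mathbf 0))+O(\varepsilon^2)$.
- *The only surge is in slot 1.* The provider is busy through slot $M$ and finishes $O(1)$ slots later. Thus $\Delta=C_WM|\mathbf z|+O(1)$, whatever smaller groups arrive. The contribution is $\sigma_1|\mathbf z|+O(\varepsilon^2)$.
- *A surge in slot $s\ge2$ and no other walk-ins.* Appointments before $s$ cause no waiting, so $\Delta=C_WM\,z[s,T]+O(1)$. The contribution is $\sigma_sz[s,T]+O(\varepsilon^2)$.
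- *A surge in some slot $s\ge2$ together with other walk-ins.* This has probability $O(\varepsilon^2/M)$ and contributes $O(\varepsilon^2)$.

Since $\sigma_1+\dots+\sigma_t-C_I=-\varepsilon r_t$, claim (5) follows.

For small $\varepsilon$, a unique minimizer of $\Psi$ is therefore the unique optimal schedule. Raising the weights $q_{s,k}$ with the prices fixed moves probability from $\beta_s=0$ to positive values, which gives a heavier environment. It remains to find two functions of the form (4), with the same prices and ordered weights, whose unique minimizers are $\mathbf x$ and $\mathbf x'$.

**Step 2: Fixing the count in a window.** Let $I=[s,u]$, and let $k$ be the number of holes of $\mathbf x$ in $I$. Put $\theta_v=1$ for $s\le v<u$, $\theta_u=1/2$, and $\theta_v=0$ for $v>u$. Define

$$\Psi_I(\mathbf z)=\sum_{v\ge s}w_v\Big[\big(k-h[s,v]\big)^+-\theta_v\big(k-h[s,v]\big)\Big].$$

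Every bracket is nonnegative, and the bracket for $v=u$ equals $|k-h[s,u]|/2$. If $h[s,u]=k$, all brackets vanish, because $h[s,v]$ is nondecreasing in $v$. Hence

$$\Psi_I\ge0,\qquad\text{and}\qquad\Psi_I(\mathbf z)=0\iff z(I)=x(I).\tag{6}$$

Moreover, $\Psi_I(\mathbf z)=G_{s,k}(\mathbf z)-\sum_tg^I_tz_t+\text{constant}$, where $G_{s,0}=0$. Here $g^I_t=\sum_{v\ge t}\theta_vw_v$ for $t\in I$, and $g^I_t=0$ otherwise. The difference $g^I_v-g^I_{v+1}$ is at least $C_W/2$ for $v\in I$. It is at least $-(TC_W+C_D)$ for $v=s-1$, and it is zero for all other $v$.

**Step 3: Choosing the windows.** Call $I$ *balanced* if $x'(I)=x(I)$. Let $P$ be the set of slots that lie in no balanced window.

Any two windows containing $t$ are connected, through windows containing $t$, by moving one endpoint one slot at a time. Each move changes $x'(I)-x(I)$ by at most one. For $t\in P$, this difference therefore has the same strict sign on all windows containing $t$. By the window condition, the sign is negative. Taking $I=\{t\}$ gives $x'_t=0$ for all $t\in P$.

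For $t\notin P$, choose a balanced window $I_t\ni t$. For $t\in P$, let $I_t=\{t\}$. Put

$$\Psi_0=\sum_{t=1}^TL^{-t}\,\Psi_{I_t}.$$

Its prices are $r_v=\sum_tL^{-t}g_v^{I_t}$. A window $I_t$ can start at $v+1$ only if $t>v$, so

$$r_v-r_{v+1}\ge L^{-v}\,\frac{C_W}{2}-(TC_W+C_D)\sum_{t>v}L^{-t}>0$$

for large $L$. Thus $\Psi_0$ has the form (4).

**Step 4: The two environments.** For a 0–1 schedule $\mathbf v$, let $B_{\mathbf v}=\sum_{s:\,v_s=0}G_{s,1}$. This function is nonnegative and vanishes exactly when $\mathbf z\le\mathbf v$. For $\eta,K>0$, define

$$\Psi=\Psi_0+\eta B_{\mathbf x},\qquad\Psi'=\Psi+KB_{\mathbf x'} .$$

These have the form (4), with the same prices and ordered weights.

We have $\Psi\ge0$. By (6), $\Psi(\mathbf z)=0$ exactly when $\mathbf z\le\mathbf x$ and $z(I_t)=x(I_t)$ for all $t$. The windows cover $[1,T]$, so $\mathbf x$ is the unique minimizer of $\Psi$.

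Now restrict attention to $\mathbf z\le\mathbf x'$. The terms of $\Psi_0$ with $t\in P$ are constant there, because $z_t=0$. The other terms vanish at $\mathbf x'$, because their windows are balanced. If $\mathbf z\ne\mathbf x'$, choose $t$ with $z_t<x'_t$. Then $t\notin P$ and $z(I_t)<x'(I_t)=x(I_t)$, so that term is positive.

Hence $\mathbf x'$ uniquely minimizes $\Psi_0$ on $\{\mathbf z\le\mathbf x'\}$, and the same is true of $\Psi$ for small $\eta$. For large $K$, every minimizer of $\Psi'$ satisfies $\mathbf z\le\mathbf x'$. Thus $\mathbf x'$ is the unique minimizer of $\Psi'$. Q.E.D.

### A.6. Proof of Corollaries 3 and 4

Necessity in Corollary 3 is Corollary 1. For sufficiency, if $N'\le N$, take any $\mathbf x'\le\mathbf x$ with the required sizes. Otherwise put $n=N'-N$. Concatenate $n$ blocks on which $010$ becomes $101$, then $N-n$ slots booked in both schedules, then $T-N'-n$ slots empty in both. The window condition holds in both cases, and Theorem 2 applies.

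For Corollary 4 we use the following result of Peres (1996). For a simple random walk $S_0,\dots,S_n$, the probability that some $k$ satisfies $S_i\le S_k\le S_j$ for all $i\le k\le j$ is $O(1/\log n)$.

Choose the pair uniformly at random, and put $D_u=x'[1,u]-x[1,u]$. If the window condition fails at $t$, then $D_s<D_u$ whenever $0\le s<t\le u$. In particular $D_t=D_{t-1}+1$, so $D_s\le D_t\le D_u$ whenever $s\le t\le u$. Deleting the slots where the two schedules agree turns $D$ into a simple random walk with a Binomial$(T,1/2)$ number of steps. That number is at least $T/4$ except with exponentially small probability. The cited bound completes the proof. Q.E.D.

### A.7. Proof of Theorem 3

Let $\delta>0$ be small, and set

$$\varepsilon=\delta^3/18,\qquad\xi=\delta^{5/2},\qquad C_I=4C_W\varepsilon .$$

Divide the session into $n$ blocks of seven slots, numbered $1,\dots,7$ within each block. Slot 2 has rate $\delta$, and slots 3, 5 and 7 have rate $5\varepsilon$. Slots 1 and 6 are called *outer*, and slot 4 is called *middle*. Each outer or middle slot $i$ has rate $\rho_i\varepsilon$, where $|\rho_i-\bar\rho_i|\le1/2$. Here $\bar\rho_i=4$ for outer slots and $\bar\rho_i=1$ for middle slots.

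We multiply all rates by $c\in[1,1+\xi]$. Error terms below are uniform in $c$ and $\boldsymbol\rho$, with $n,p,C_W,C_O$ fixed.

Define the *order* of a walk-in realization as the number of walk-ins in second slots of blocks plus three times the number of other walk-ins. Suppose $f$ grows at most polynomially and vanishes on realizations of order less than $j$. Summing the Poisson probabilities shows that $\mathbb Ef(\boldsymbol\beta)$ and its derivative in $c$ are both $O(\delta^j)$.

**Step 1: Tuning the rates.** Among realizations of order at most three, an outer or middle slot $i$ of the empty schedule is busy in only two cases. Either there is one walk-in in slot $i$, or $i$ is a middle slot and three walk-ins arrive in the second slot of its block. In both cases the next slot is idle. Since $\delta^3/6=3\varepsilon$,

$$m_i(\mathbf 0)=C_W\varepsilon\big(c\rho_i+3c^3\,\mathbf 1\{i\text{ is middle}\}\big)+O(\delta^4),\tag{7}$$

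and the derivative of the remainder in $c$ is also $O(\delta^4)$.

We choose $\boldsymbol\rho$ so that, at $c=1$,

$$C_I-m_i(\mathbf 0)=\begin{cases}5\,C_W\varepsilon\xi,&i\text{ outer},\\ 11\,C_W\varepsilon\xi,&i\text{ middle}.\end{cases}\tag{8}$$

By (7), the right side of (8) minus its left side is $C_W\varepsilon(\rho_i-\bar\rho_i+O(\delta))$. This is continuous in $\boldsymbol\rho$ and has opposite signs on the two faces $\rho_i=\bar\rho_i\pm1/2$. The Poincaré–Miranda theorem gives a simultaneous solution, and it satisfies $\rho_i=\bar\rho_i+O(\delta)$.

The derivative of $m_i(\mathbf 0)$ in $c$ is then $C_W\varepsilon(4+O(\delta))$ for outer slots and $C_W\varepsilon(10+O(\delta))$ for middle slots. At $c=1+\xi$ we obtain, for both types,

$$C_I-m_i(\mathbf 0)=C_W\varepsilon\xi\,(1+O(\delta)).\tag{9}$$

**Step 2: Excluding schedules.** Let $c\in\{1,1+\xi\}$. By (1), a schedule $\mathbf z$ with $z_t\ge1$ and $m_t(\mathbf z-\mathbf e_t)>C_I$ is not optimal. Since $m_t$ is nondecreasing, the following are excluded for small $\delta$.

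- *An appointment in slot 2, 3, 5 or 7 of a block.* There $m_t(\mathbf 0)\ge C_W(1-e^{-5\varepsilon})>C_I$.
- *Two appointments in one slot.* Indeed, $m_t(\mathbf e_t)\ge p>C_I$.
- *Appointments in both slots 1 and 4 of a block.* Suppose the only walk-ins are one in slot 1 and two in slot 2. Then a show-up in slot 1 changes slot 4 from idle to busy. On every other realization its effect on the indicators $\chi$ is nonnegative. So $m_4(\mathbf e_1)-m_4(\mathbf 0)$ is at least a positive constant times $\delta^5$. By (8) and (9), $C_I-m_4(\mathbf 0)=O(\delta^{11/2})$, and hence $m_4(\mathbf e_1)>C_I$.
- *Appointments in both slots 4 and 6 of a block.* Suppose the only walk-ins are four in slot 2. Then a show-up in slot 4 changes slot 6 from idle to busy. So $m_6(\mathbf e_4)-m_6(\mathbf 0)$ is at least a positive constant times $\delta^4$, and again $m_6(\mathbf e_4)>C_I$.

Each block of an optimal schedule therefore books one of the sets $\emptyset$, $\{1\}$, $\{4\}$, $\{6\}$, $\{1,6\}$. The show-ups in the block also form one of these sets, and booked patients never wait.

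**Step 3: Comparing the remaining schedules.** Fix a walk-in realization of order at most five. Either it has at most five walk-ins, all in second slots, or it has one walk-in elsewhere and at most two in second slots.

In either case, the total arrivals in a block satisfy

$$a_7\le1,\qquad a[3,7]\le2,\qquad a[2,7]\le6,\qquad a[1,7]\le7 .$$

Hence $a[s,7]\le8-s$ for every $s$, and each block ends with an empty queue.

A show-up in slot 1 does not interact with one in slot 6. If there is no walk-in in slot 1, that patient is served at once. If there is one, the block has at most two further walk-ins, both in slot 2, and the queue is empty after slot 4.

The show-ups therefore have additive effects on $J$ for all realizations of order at most five. It follows that

$$\Phi(\mathbf 0)-\Phi(\mathbf z)=p\sum_iz_i\big(C_I-m_i(\mathbf 0)\big)+O(\delta^6).$$

In units of $pC_W\varepsilon\xi$, the error tends to zero as $\delta\to0$. By (8) and (9), the limiting savings per block are as follows.

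| | $\emptyset$ | $\{1\}$ | $\{4\}$ | $\{6\}$ | $\{1,6\}$ |
|---|---|---|---|---|---|
| $c=1$ | 0 | 5 | **11** | 5 | 10 |
| $c=1+\xi$ | 0 | 1 | 1 | 1 | **2** |

For small $\delta$, the unique optimal schedules thus have $n$ and $2n$ appointments. At $c=1+\xi$, each appointment saves at most $1+o(1)$ units, because marginal costs are nondecreasing. The best saving from at most $n$ appointments is therefore $n+o(1)$, against a maximum of $2n+o(1)$. Q.E.D.

### A.8. Proof of Theorem 4

**Step 1: A continuous problem.** For points $A=(a_1\le\dots\le a_m)$ in $[0,1]$, let $Q(A)$ be half the sum of the squared lengths of the pieces into which they cut $[0,1]$. Split the points into $\ell$ classes according to their index modulo $\ell$. Let $Q_\ell(A)$ be the sum of $Q$ over these classes, where an empty class contributes $1/2$. Define

$$V_m(\eta)=\min_A\{Q_{2k}(A)+\eta Q_k(A)\},$$

with the minimum taken over configurations of $m$ points.

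A class with $i$ points has $Q\ge1/(2(i+1))$, with equality only for equal spacing. For $1/24<\mu<1/12$, the sequence $1/(2(i+1))+\mu i$ is uniquely minimized at $i=2$. Placing $2k$ points at each of $1/3$ and $2/3$ attains this minimum in all $2k$ classes. Hence $V_m(0)+\mu m$ is uniquely minimized at $m=4k$.

For $\mu=1/12$, both $i=1$ and $i=2$ are optimal. The minimizers of $Q_{2k}(A)+m/12$ are then exactly the configurations $A^j$ for $0\le j\le2k$. Here $A^j$ has $j$ points at $1/3$, $2k-j$ points at $1/2$, and $j$ points at $2/3$. It is the unique minimizer of $Q_{2k}$ with $m=2k+j$ points, so compactness gives

$$V_{2k+j}(\eta)=V_{2k+j}(0)+\eta\,Q_k(A^j)+o(\eta)\qquad(\eta\downarrow0).$$

We have $Q_k(A^j)\ge k\,Q(1/3,1/2,2/3)$. Equality holds exactly when every class modulo $k$ meets all three locations, that is, when $j=k$. All other values of $m$ are worse by a fixed margin at $\eta=0$, and $V_m(\eta)\ge V_m(0)$.

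Thus, for some small $\eta>0$, the expression $V_m(\eta)+m/12$ is uniquely minimized at $m=3k$. Only finitely many $m$ can compete, so this remains true when $1/12$ is replaced by a slightly smaller $\mu>1/24$. Fix these values of $\eta$ and $\mu$.

**Step 2: The clinic.** Let $C_I=\varepsilon\mu C_WT^2$. Under $\boldsymbol\beta$, each slot independently receives $2k$ walk-ins with probability $\varepsilon$, and none otherwise. Under $\boldsymbol\beta'$, it receives $2k$ with probability $\varepsilon$, $k$ with probability $\eta\varepsilon$, and none otherwise. This environment is heavier.

Let a 0–1 schedule $\mathbf z$ have its holes at $Ta_1<\dots<Ta_m$, and regard the slots after $T$ as further holes. With $G_{s,\ell}$ as in A.5, a lone group of $\ell$ walk-ins uses the next $\ell$ holes, one from each index class modulo $\ell$. Summed over arrival slots, a gap of length $g$ between consecutive holes of a class contributes $g(g-1)/2$ slots of waiting. The end of the session contributes a correction of $O(T)$. Hence, uniformly in $\mathbf z$ and for bounded $C_D$,

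$$\sum_{s=1}^TG_{s,\ell}(\mathbf z)=C_WT^2\big(Q_\ell(A)+O(1/T)\big).$$

For fixed $T$, two or more groups arrive with probability $O(\varepsilon^2)$. As $\varepsilon\to0$, the normalized cost $\Phi'(\mathbf z)/(\varepsilon C_WT^2)$ therefore converges, up to a constant, to

$$Q_{2k}(A)+\eta Q_k(A)+\mu m+O(1/T).$$

The same holds for $\Phi$ with $\eta=0$.

The term $\mu m$ bounds the number of holes in a minimizer independently of $T$. For each fixed $m$, the minimum over grid configurations tends to the continuous minimum as $T\to\infty$. Choose $T$ large and then $\varepsilon$ small. By Step 1, every optimal schedule has $4k$ holes under $\boldsymbol\beta$ and $3k$ holes under $\boldsymbol\beta'$. Q.E.D.

### A.9. Proof of Proposition 3

It suffices to treat slots $1$ and $T$ one at a time. Let $\Delta\ge0$ be the random number of extra walk-ins. Let $S:\mathbb Z\to\mathbb Z$ have $S(0)=0$ and i.i.d. Bernoulli$(p)$ increments, independent of the walk-ins.

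Represent a schedule by integers $X_0\le\dots\le X_T$ with $x_t=X_t-X_{t-1}$, and set $X_u=X_T$ for $u>T$. The show-ups may be taken to be $S(X_t)-S(X_{t-1})$. With $Z_u=S(X_u)+\beta[1,u]-u$, the total queue is

$$y_u=Z_u-\min_{0\le s\le u}Z_s .$$

This is a submodular function of the path $Z$. The same representation without walk-ins gives the queue of booked patients, and $|\mathbf x|=X_T-X_0$ is modular. Let $X$ and $X'$ represent optimal schedules with $N$ and $N'$ appointments.

For slot 1, normalize $X_0=X'_0=0$, and represent the extra walk-ins by subtracting $\Delta$ from $Z_0$. The pointwise maximum of the two paths is the path of $X\vee X'$ in the original environment. The pointwise minimum is the path of $X\wedge X'$ in the heavier one. Therefore

$$\Phi(X\vee X')+\Phi'(X\wedge X')\le\Phi(X)+\Phi'(X').$$

So $X\wedge X'$ is optimal in the heavier environment. It has $\min\{N,N'\}$ appointments, and thus $N'\le N$.

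For slot $T$, normalize $X_T=X'_T=0$, and add $\Delta$ to $Z_u$ for all $u\ge T$. The same argument shows that $X\vee X'$ is optimal in the heavier environment, and it has $\min\{N,N'\}$ appointments.

For $1<t<T$, let $\mathbf x'$ have its only hole at $t$, and let $\mathbf x$ have its only holes at $t-1$ and $t+1$. The window condition holds. The construction in A.5 increases walk-ins only in the holes of $\mathbf x'$, so only $\beta_t$ changes. Q.E.D.

### A.10. Proof of Proposition 4

With walk-ins $(\beta_1,0)$, condition on the show-up vector and compute the expected total cost of waiting, idle time and overtime. It equals $5$ for $(0,1)$. It equals $15$, $5.5$, $9.5$ and $8.5$ for $(0,0)$, $(1,0)$, $(2,0)$ and $(1,1)$, respectively. Every other show-up vector forces overtime and costs at least $15$. Only the schedule $(0,1)$ produces the show-up vector $(0,1)$ with certainty, so it is the unique optimum.

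With walk-ins $(\beta_1,\beta_2)$, equation (1) holds with $p$ replaced by the show-up probability of the slot. The marginal costs remain nondecreasing in the schedule, because $\chi_{t,u}$ is monotone. Since $w_2=26$,

$$m'_2(\mathbf 0)=\tfrac12\cdot26=13>C_I,\qquad m'_1(\mathbf 0)=\tfrac12\big(1+\tfrac12\cdot26\big)=7<C_I .$$

An optimal schedule therefore has the form $(j,0)$. For each fixed $j$, we have $m'_1((j,0))\to7$ as $q\to0$, so $(j+1,0)$ is strictly better than $(j,0)$ for small $q$. Hence $N'\to\infty$. Q.E.D.

**Correction to (3).** As noted in A.4, the display in Corollary 1 should be read as two separate bounds: $N'-N\le\min\{N,T-N'\}$ and $N'-N\le T/3$. These are the statements proved and used above. The minimum itself need not be at most $T/3$.
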